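# Graph Rigidity in General Position: Lower Bounds for Point Pattern Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

McAuley, Caetano and Barbosa [1] replaced the 3-tree of an earlier point pattern matching model, which has $3n-6$ edges, by the square of a cycle, which has $2n$. Their optimality guarantee rests on the claim that this graph is globally rigid for every planar template in general position. In this paper we ask how sparse a graph with that property can be, when it is chosen before the template is seen. We prove that on $n\ge 9$ nodes it must have more than $2.04n-2$ edges. The claim therefore fails for the squared cycle and, once $n\ge 50$, for every graph with $2n$ edges. Among graphs of treewidth at most 3, where the Junction Tree algorithm is as cheap as on a 3-tree, we determine the minimum exactly: it is $\lceil 5n/2\rceil-4$ for all $n\ge4$. Without the treewidth restriction, the best constant lies between $2.04$ and $2.5$.

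## 1 Introduction

In isometric point pattern matching we are given a template of $n$ points and look for a congruent copy of it in a scene. A graphical model for this problem fixes a graph on the template and rewards assignments that preserve the lengths of its edges. For such a model to be exact in the noiseless case, preserving the edge lengths must force all distances to be preserved.

Caetano et al. [2] observed that 3-trees have this property whenever no three template points are collinear. The authors of [1] assert the same for the square of a cycle (their Proposition 5), and derive their main theorem from it. We call a graph with this property *reliable*.

For *generic* templates the situation is well understood. On $n\ge4$ nodes, global rigidity requires 3-connectivity and at least $2n-2$ edges [3], and the globally rigid graphs are characterized in [4]. For reliable graphs we know of no earlier lower bound beyond $2n-2$. The analogous question for distinct points on a line was raised by Damaschke [5], studied further in [7, 8], and recently settled in [6]: the answer is $\lceil 3(n-1)/2\rceil$.

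In this paper we prove two lower bounds in the plane. Theorem 15 shows that every reliable graph on $n\ge9$ nodes has more than $(2+\frac1{25})n-2$ edges. General position thus costs a linear number of edges more than genericity, and no other choice of $2n$ edges can repair the guarantee of [1] for large $n$. Theorem 9 shows that for $n\ge4$ the sparsest reliable graph of treewidth at most 3 has exactly $\lceil5n/2\rceil-4$ edges. Smaller treewidth is ruled out by 3-connectivity.

The upper bound of $\lceil5n/2\rceil-4$ edges follows by adding an apex to an optimal graph for the line [6], and we claim no novelty for this count. We include a construction because we need to control its treewidth.

Several of our tools are borrowed. The translation of distances into intersecting lines is due to Elekes and Sharir [9], and was applied to rigidity by Raz [10]. The linear systems in Section 5 are parallel redrawings, and Lemma 11 starts from the collinear placement used in the classical edge-splitting argument; see [11] for both. Montgomery et al. [8] used a shortest cycle to show that random cubic graphs fail on the line.

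## 2 Background

Graphs are finite and simple, with $n\ge3$ nodes and $e$ edges. Points are in *general position* if no three are collinear.

**Definition 1.** A graph $G=(V,E)$ is *reliable* if the following holds for every $p:V\to\mathbb R^2$ in general position and every $q:V\to\mathbb R^2$. If $|p_v-p_w|=|q_v-q_w|$ for all $vw\in E$, then the same is true for all pairs $v,w$.

A reliable graph on at least four nodes is 3-connected [3], and so has minimum degree at least 3.

We work with lines in real projective 3-space. A *body* is the set of all lines through a point, or the set of all lines in a plane. A *pencil* is the set of lines that pass through a given point and lie in a given plane through that point. We use the following classical facts.

- Two meeting lines lie in exactly two bodies, and every line that meets both lies in one of these bodies.
- Three pairwise meeting lines that are not in a pencil lie in a unique body. It contains every line that meets all three.
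- If a line $c$ is not in the body $\beta$, the lines of $\beta$ that meet $c$ form a pencil. We denote it by $\beta[c]$.
- The transversals of three pairwise skew lines form a *regulus*, a one-parameter family of pairwise skew lines. A line meeting three of its members belongs to the opposite regulus.

A *generic* member of a family is one that avoids finitely many proper algebraic subsets, determined by the objects already chosen.

**Definition 2.** A *drawing* of $G$ assigns distinct lines to the nodes so that adjacent nodes receive meeting lines and no three lines are in a pencil. It is *trivial* if every two of its lines meet.

We use the same letter for a node and its line. Projective duality maps drawings to drawings and exchanges the two kinds of body.

**Lemma 3.** *A graph is reliable if and only if all its drawings are trivial.*

*Proof.* Two lines of the form $\{(Q+tP,t):t\in\mathbb R\}$, with $P,Q\in\mathbb R^2$, meet (possibly at infinity) exactly when the differences $\Delta P$ and $\Delta Q$ are linearly dependent. Given $p_v,q_v$, take $Q=p_v+q_v$, and let $P$ be $p_v-q_v$ rotated through a right angle. Then the lines of $v$ and $w$ meet exactly when $|p_v-p_w|=|q_v-q_w|$. Three lines in a pencil have affinely dependent parameters $(P,Q)$, and hence collinear points $p_v$. A failure of reliability therefore gives a nontrivial drawing.

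Conversely, take a nontrivial drawing and apply a generic projective transformation. All lines now have the above form, and so define $p$ and $q$. We must show that $p$ is in general position.

Triples of distinct lines that are not in a pencil fall into five projective classes, up to order: those with zero, one or two meeting pairs, concurrent triples, and coplanar triples. Each class has a member whose $p$-triangle is nondegenerate. For the first three, let the $q$-triangle agree with it in zero, one or two side lengths. For the last two, let the $q$-triangle be equal to it or be its mirror image in a coordinate axis. So for each triple of the drawing, the area of the $p$-triangle is a nonzero rational function of the transformation. A generic transformation makes all these areas nonzero. ∎

The *room* of a pencil is 2 minus the number of drawn lines in it.

**Lemma 4.** *Suppose that three lines of a drawing have exactly $j\in\{1,2\}$ meeting pairs. Their transversals form two pencils. If $j=1$, neither pencil contains any of the three lines. If $j=2$, each contains just one of them, the line that meets the other two. In particular, at most $6-2j$ further lines of the drawing meet all three.*

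*Proof.* Let $a$ meet $b$. The third line $c$ lies in neither of their two bodies $\beta,\beta'$, so the transversals form $\beta[c]$ and $\beta'[c]$. These pencils contain $a$ exactly when $a$ meets $c$, and likewise for $b$. ∎

**Lemma 5.** *Suppose that finitely many new nodes are each assigned to a body, a regulus or a pencil, and that no pencil is assigned more nodes than its room. Then lines can be chosen from the assigned families so that, together with the drawn lines, they are distinct and no three are in a pencil.*

*Proof.* Choose the lines one at a time. Each must avoid the drawn lines, the pencils spanned by two drawn lines, and the assigned pencils other than its own. A pencil shares at most one line with a regulus or with another pencil, and finitely many pencils do not cover a body. So a generic choice works. ∎

## 3 A Sparser Graph

The following procedure produces a reliable graph on $n\ge4$ nodes.

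> **Algorithm 1.** Graph generation
>
> 1. Start with a triangle $B$.
> 2. While $B$ has at most $n-3$ nodes: pick a node $x$ of degree 2, with neighbors $a,b$; delete the edge $xb$; and add two nodes $y,y'$, each adjacent to $x$ and $b$.
> 3. If $B$ has $n-2$ nodes, add a copy of a node of degree 2, with the same two neighbors.
> 4. Add an apex adjacent to all nodes of $B$.

**Proposition 6.** *The resulting graph is reliable, has $\lceil5n/2\rceil-4$ edges, and has treewidth at most 3. For $n\ge6$ its maximal clique size is 3.*

*Proof.* Step 2 adds two nodes and three edges, so $B$ ends with $\lceil3(n-2)/2\rceil$ edges. The apex adds $n-1$ more. Steps 2 and 3 consist of series and parallel operations, so $B$ has treewidth at most 2. The first application of Step 2 gives $K_{2,3}$, and no later step creates a triangle in $B$.

In a drawing, each line of $B$ determines a point on the apex line and a plane through it. Regard these as the row and column of a cell in a grid. Distinct nodes occupy distinct cells, and two lines meet exactly when their cells are *aligned*, that is, share a row or a column. We show that every placement of $B$ in distinct cells, with adjacent nodes aligned, lies in a single row or column. This holds for a triangle. It survives Step 3, since a cell aligned with two cells of a row lies in that row.

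Consider Step 2. If $x$ is aligned with $b$, the old nodes form a placement of the old graph. They lie in one row, say, and then so do $y$ and $y'$.

Otherwise $y$ and $y'$ occupy the only two cells aligned with both $x$ and $b$. One of them, say $y$, is in the row or column containing $x$ and $a$. Substituting $y$ for $x$ gives a placement of the old graph, so $b$ is in that row or column too. Then $x$ is aligned with $b$, a contradiction. Lemma 3 completes the proof. ∎

## 4 An Exact Bound for Treewidth Three

We show that Algorithm 1 cannot be improved without increasing the treewidth. The plan is to remove nodes one at a time, and to replace each by the right number of nodes of degree 3.

A *gadget* on three nodes $a,b,c$ consists of a node $z$ and some *satellites*. The node $z$ is adjacent to a set $J\subseteq\{a,b,c\}$. There are $m_{ab}$ satellites whose neighbors are exactly $z,a,b$, and similarly $m_{ac}$ and $m_{bc}$ for the other two pairs. The gadget has no other edges. Put
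$$\omega_{ab}=m_{ab}+2\,|J\cap\{a,b\}|,\qquad k=2|J|+m_{ab}+m_{ac}+m_{bc}-5,$$
and define $\omega_{ac},\omega_{bc}$ likewise. Once $a,b,c$ are drawn, we call the pair $ab$ *critical* if its lines meet and either $\omega_{ab}\ge5$ or $a,b\in J$. We write $\varepsilon=1$ if $c\in J$ and $\varepsilon=0$ otherwise, so that
$$k=\omega_{ab}+2\varepsilon+m_{ac}+m_{bc}-5. \tag{1}$$

Both lemmas below use the same placement. Suppose that $a$ and $b$ meet at a point $O$ that is not on $c$. Let $z$ be a generic line through $O$, subject to meeting $c$ if $\varepsilon=1$. The satellites of $z,a,b$ can be assigned to the body $O$.

A satellite of $z,a,c$ can be assigned to $O[c]$, or to the *side pencil* of lines that lie in the plane of $z,a$ and meet $c$. If $\varepsilon=1$ and $c$ meets $a$, then $c$ lies in this plane, and the plane takes any number of satellites. In all other cases the plane varies with $z$, so it contains no earlier line except $a$. The side pencil then has room $2-\varepsilon$ if $c$ is skew to $a$, and room 1 if $c$ meets $a$. The same applies to $b$, and the three pencils are distinct.

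**Lemma 7.** *A graph containing a gadget with $k\le0$ is not reliable.*

*Proof.* Draw all nodes outside the gadget as generic lines in a plane $\pi$. We draw the gadget with $z$ skew to one of $a,b,c$.

If some pair $ab$ is critical, then $\omega_{ab}\ge4$, and (1) gives $\varepsilon=0$ and $m_{ac}+m_{bc}\le1$. The placement above works, using only a side pencil.

Otherwise $|J|\le1$ and every $\omega$ is at most 4. Let $z$ be a generic line meeting the lines of $J$. For each pair $ab$, the pencil of lines through $a\cap b$ that meet $z$ has room $2-|J\cap\{a,b\}|$. The pencil $\pi[z]$ has room $2-|J|$ and can take satellites of any pair. These four pencils are distinct. There are at most $5-2|J|$ satellites, so at most one pair overflows its own pencil. The overflow is at most 2 if $J=\emptyset$, and at most 1 if $|J|=1$. It therefore fits in $\pi[z]$, and Lemma 5 applies. ∎

**Lemma 8.** *Let a reliable graph $G$ contain a gadget with $k\ge1$ and $\omega_{ab},\omega_{ac},\omega_{bc}\le6$. Replace the gadget by $k$ new nodes, each adjacent to exactly $a,b,c$. The resulting graph is reliable.*

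*Proof.* Suppose that it has a nontrivial drawing. We erase the $k$ new lines and draw the gadget.

If $a,b,c$ meet pairwise, the erased lines were in their body, and some remaining line is not. Drawing the whole gadget in that body gives a nontrivial drawing of $G$. So assume that $a,b,c$ do not meet pairwise. Any way of drawing the gadget now gives a nontrivial drawing of $G$.

*Case 1: no pair is critical.* The lines of $J$ are pairwise skew. Let $z$ be a generic line meeting them. Suppose that $z,a,b$ have $j$ meeting pairs; then $j\le2$. If $j=0$, assign the satellites of $z,a,b$ to the regulus of transversals. Otherwise $m_{ab}\le6-2j$, because $\omega_{ab}\le6$, and $\omega_{ab}\le4$ when $a$ meets $b$. By Lemmas 4 and 5, it suffices to check two things: the two pencils of $z,a,b$ contain no other drawn line, and they are not also pencils of another pair.

Suppose that $|J|\le2$. Then $z$ misses any prescribed finite set of lines outside $J$. So the only other drawn line that could lie in one of the pencils is $c$, with $c\in J$. It would meet $a$ and $b$, which forces $a,b\notin J$. Since $j\ge1$, the lines $a,b,c$ would then meet pairwise, which we have excluded. A pencil shared by two pairs consists of transversals of $a,b,c$. There are at most two such pencils, and $z$ misses a member of each.

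Suppose that $|J|=3$. Then $a,b,c$ are pairwise skew, so no pencil is shared. Every earlier line that meets $z$ lies in the regulus containing $a,b,c$, and no line of that regulus is a transversal of two of them.

*Case 2: some pair is critical.* Let $ab$ be a critical pair with $\omega_{ab}$ largest, named so that $c$ is skew to $b$. By Lemma 4, the erased lines were in two pencils, one in each body of $a,b$. One of these pencils now has room at least $\lceil k/2\rceil$. By duality we may assume that it is $O[c]$, where $O=a\cap b$.

Use the placement above, filling the side pencils first. Let $N$ be the number of lines that must go into $O[c]$, including $z$ if $\varepsilon=1$. We show that $N\le\lceil k/2\rceil$. Put $M=2\varepsilon+m_{ac}+m_{bc}$. By (1), $k\ge M-1$, with equality only if $\omega_{ab}=4$ and $a,b\in J$.

If $c$ is skew to $a$, then $k\le4$ by Lemma 4, and
$$N=\varepsilon+(m_{ac}+\varepsilon-2)_++(m_{bc}+\varepsilon-2)_+ .$$
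If $N=2$, then $M\ge4$ and $k\ge3$, as required. If $N\ge3$, then $M\ge5$. This forces $M=5$ and $a,b\in J$, and one of $m_{ac},m_{bc}$ equals $5-2\varepsilon$. That pair has $\omega=7$, contrary to the hypothesis.

If $c$ meets $a$, then $k\le2$ by Lemma 4, so $M\le3$. For $\varepsilon=1$ we have $m_{bc}\le1$, and so $N=1$. For $\varepsilon=0$ we have $N=(m_{ac}-1)_++(m_{bc}-2)_+$. This exceeds 1 only if $m_{ac}=3$. In that case $\omega_{ab}=4$ and $a\in J$, so $\omega_{ac}=5$, contrary to the choice of $ab$.

Lemma 5 now completes the drawing. ∎

We can now determine the minimum.

**Theorem 9.** *For $n\ge4$, the minimum number of edges in a reliable graph with $n$ nodes and treewidth at most 3 is $\lceil5n/2\rceil-4$.*

*Proof.* Proposition 6 gives the upper bound. For the lower bound we show that $\delta(G):=5n-2e$ is at most 8.

We prove this for every reliable $G$ with $n\ge4$ that has the following form. There is a 3-tree on a set $U$ of nodes that contains $G[U]$, and the neighborhood of each node outside $U$ is a triangle of this 3-tree. A graph of treewidth at most 3 has this form with $U=V$. We use induction on $|U|$.

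Let $|U|=3$, with $j$ edges inside $U$ and $m\ge1$ other nodes. Then $\delta=15-2j-m$. If $2j+m\le6$, then $j\le2$. Draw $U$ with exactly $j$ meeting pairs. Lemmas 4 and 5 extend this to a nontrivial drawing, using a regulus if $j=0$. Hence $\delta\le8$.

Let $|U|>3$, and let $z$ have degree 3 in the 3-tree, with neighbors $a,b,c$. Together with its neighbors outside $U$, it forms a gadget.

If $\omega_{ab}\ge7$, delete two satellites of $z,a,b$, and add the edge $ab$ if it is absent. This does not decrease $\delta$. In the new graph, $z,a,b$ span $j\ge1$ edges and have at least $7-2j$ common satellites. By Lemma 4 they meet pairwise in every drawing. The deleted satellites can be restored in their body, so the new graph is reliable. Repeating this, we may assume that every $\omega$ is at most 6.

Lemma 7 gives $k\ge1$. The replacement in Lemma 8 preserves reliability, leaves at least four nodes, and removes $z$ from $U$. Removing the gadget increases $\delta$ by $k$, and adding the $k$ new nodes decreases it by $k$. The induction hypothesis gives $\delta\le8$. ∎

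## 5 A Bound for All Graphs

Throughout this section $G$ is reliable and $n\ge9$. We put $s=e-2n+3$, and write $n_3$ for the number of nodes of degree 3. We show that $n_3$ is small compared with $s$, and that most nodes of degree at most 4 lie in an induced forest. The bound then follows by counting.

Fix points $P_v\in\mathbb R^2$ and consider the lines $\{(Q_v+tP_v,t)\}$. A *solution* of a graph is a choice of the $Q_v$ for which adjacent lines meet. Each edge imposes at most one linear condition on $Q$. When the $P_v$ are distinct, concurrency of a given set of lines is also a linear condition, namely $Q_v=\lambda P_v+\mu$ on that set for some $\lambda\in\mathbb R$ and $\mu\in\mathbb R^2$. Solutions in which all lines are concurrent then form a space of dimension 3.

Our first lemma moves a set $W$ of nodes away from all the others. Suppose that $W\neq\emptyset$, that $|V\setminus W|\ge3$, and that each node of $W$ has at most two neighbors outside $W$. Two nodes of $W$ are *twins* if they have the same two outside neighbors.

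Draw $V\setminus W$ as generic lines in the plane at infinity. Give each $w\in W$ private auxiliary generic lines in that plane until it has exactly two outside lines, and let $(P_w,1)$ be the direction in which they cross. Then $P_w=P_{w'}$ only for twins. Three distinct points $P_w$ are collinear only if the three nodes have a common outside neighbor.

**Lemma 10.** *In this setting:*

*(a) If $W$ has no twins, then some three nodes of $W$ with a common outside neighbor are concurrent in every solution of $G[W]$.*

*(b) $W$ cannot consist of a pair of twins together with a single node, or a second pair of twins, that shares no outside neighbor with the first pair.*

*Proof.* Every line of $W$ is skew to some line of $V\setminus W$, so it suffices to produce a drawing.

(a) No two lines of $W$ are parallel. Three lines in a pencil must therefore all belong to $W$, be concurrent, and have collinear points $P_w$. If the statement fails, a generic solution has no such triple.

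(b) There are two directions, $P$ and $P'$. Give the nodes distinct lines with their directions, all in one affine plane. No three of these are concurrent. The line at infinity of this plane joins $P$ to $P'$ and is not a drawn line. So no three lines are in a pencil. ∎

In particular, *nodes of degree 3 are pairwise nonadjacent*. An adjacent pair would contradict (a) if it were not a pair of twins, and 3-connectivity if it were.

**Lemma 11.** $n_3\le2s$.

*Proof.* Let $D$ be the set of nodes of degree 3, and suppose that $n_3>2s$. Fix points $P_v$, $v\in V$, in general position. For $T\subseteq D$, let $K(T)$ be the space of solutions of $G-T$. Then
$$\dim K(D)\ge2(n-n_3)-(e-3n_3)=n_3-s+3>3+n_3/2 .$$
Choose $T$ minimal among the sets that maximize $\dim K(T)-|T|/2$. Then $\dim K(T)>3$. Moreover:

> $(*)$ There is no nonempty $S\subseteq T$ with a subspace of $K(T)$, of codimension at most $|S|/2$, on which the three neighbors of each $x\in S$ are concurrent.

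Indeed, every solution in such a subspace extends to $S$, so $T\setminus S$ would be a smaller maximizer.

Take a generic $Q\in K(T)$, so that each linear relation used below that holds for $Q$ holds throughout $K(T)$. No three lines are coplanar, since $P$ is in general position, and the lines are not all concurrent. We therefore have a nontrivial drawing of $G-T$. We extend it to $T$.

Let $x\in T$. By $(*)$, its neighbors do not meet pairwise. If they are pairwise skew, assign $x$ to their regulus. Otherwise name them $a,b,c$ with $a$ meeting $b$, and assign $x$ to $\pi[c]$, where $\pi$ is the plane of $a$ and $b$. This plane contains no other drawn line.

Let $S$ be the set of nodes assigned to this pencil. All of them are adjacent to $a$ and $b$, and their third neighbors pass through the same point $O=c\cap\pi$. Translate each solution so that $a\cap b$ is the origin. Then $a$, $b$ and $\pi$ are fixed, and $O$ is a linear function on $K(T)$ with values in $\pi$. It is nonzero at $Q$. Where it vanishes, the neighbors of all nodes of $S$ are concurrent.

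The condition $O=0$ has codimension at most 2, so $|S|\le3$ by $(*)$. If the pencil contains $a$ or $b$, then $O$ lies on that line. The codimension is then at most 1, and $|S|=1$. Thus the room is exceeded only when $|S|=3$, and then by one.

For each such $S$, reassign one member $x$ to the pencil of lines through the origin that meet its third neighbor $c$. The plane $\rho$ of this pencil contains $c$ and at most one other drawn line. Since $c$ misses the origin, the pencil has room at least 1.

Suppose that another node $x'$ ends up assigned to this pencil. Then $x'\notin S$, and every neighbor of $x'$ passes through the origin or lies in $\rho$. Two linear conditions make all drawn lines of $\rho$ pass through the origin. If $c$ is the only such line, impose $Q_c=0$. If there are two, their common point depends linearly on the solution and stays in the plane spanned by their directions, so we impose that it is 0. Either way $O=0$ as well. This contradicts $(*)$ for the four nodes of $S\cup\{x'\}$.

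Lemma 5 now gives a nontrivial drawing of $G$, a contradiction. ∎

Call a node *low* if its degree is at most 4, and *high* otherwise. Write $h(v)$ for the number of high neighbors of $v$. A low node with $h(v)\le1$ is *light*.

**Lemma 12.** *Every induced cycle $W$ of low nodes contains twins.*

*Proof.* Suppose not. If $|V\setminus W|\le2$, then at most one node of $W$ has degree 4, and so two nodes of degree 3 are adjacent. Hence Lemma 10 applies.

Let $w_1,w_2,w_3$ be the nodes given by Lemma 10(a). They cut the cycle into three arcs. Along the $i$th arc, from $w_i$ to $w_{i+1}$, let the increments of $Q$ be $\lambda_i$ times the increments of $P$. This defines a solution provided that
$$\sum_{i=1}^3\lambda_i\,(P_{w_{i+1}}-P_{w_i})=0\qquad(w_4=w_1).$$
The three points are collinear, so this is a single linear equation. It has a solution in which the $\lambda_i$ are not all equal. The three lines are then not concurrent, a contradiction. ∎

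Two nodes $w,w'$ of degree 4 are *clones* if they have the same neighbors apart from each other. By Lemma 12, every triangle of low nodes contains two adjacent clones. A *rim* is a 4-cycle of low nodes that are all adjacent to one node of degree at least 6.

**Lemma 13.** *Let $w,w'$ be light clones. Then they are nonadjacent. If $w$ has two light neighbors, it lies on a rim.*

*Proof.* Suppose that $w,w'$ are adjacent, with common neighbors $a,y,z$, where $y,z$ are low. Lemma 10(b), applied to $\{w,w',z\}$, shows that $z$ is adjacent to $a$ or $y$. Likewise $y$ is adjacent to $a$ or $z$. So each of $y,z$ has at most one neighbor other than $a$ outside $W=\{w,w',y,z\}$.

Add the edges $ya$ and $za$ if they are absent, which preserves reliability. By 3-connectivity, $W$ has no twins. Its four points $P$ are collinear, so any choice of the $Q$'s on a parallel line is a solution. This contradicts Lemma 10(a).

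So $w,w'$ are nonadjacent. Let their neighbors be $z_1,z_2,z_3$, which are low, and $a$. No two low neighbors of $w$ are adjacent. Otherwise they would form a triangle with $w$, and this triangle would contain adjacent clones. Those clones would be light, because either one of them is $w$, or both are adjacent to $w$ and $w'$.

We claim that $a$ is adjacent to at least two of the $z_i$. Suppose that it is adjacent to neither $z_1$ nor $z_2$, and let $W=\{w,w',z_1,z_2,z_3\}$. Twins in $W$ would be a pair $z_i,z_j$, neither of them adjacent to $a$. Then $\{w,w',z_i,z_j\}$ would contradict Lemma 10(b). So $W$ has no twins.

The triple given by Lemma 10(a) is $\{z_1,z_2,z_3\}$ or $\{w,w',z_3\}$. Each remaining node of $W$ has two neighbors in the triple, and its point $P$ is not collinear with theirs. Its line must therefore pass through the common point of the triple. So all five lines are concurrent in every solution. But $G[W]=K_{2,3}$ has a solution space of dimension at least $10-6=4$. This proves the claim.

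Say that $a$ is adjacent to $z_1$ and $z_2$. Then $a$ is high. If its degree is at least 6, then $w,z_1,w',z_2$ is a rim. Suppose that its degree is 5 and that $w$ has two light neighbors, so that $z_1$ or $z_2$ is light.

Each node of $W_0=\{w,w',z_1,z_2,a\}$ has at most one outside neighbor. By Lemma 10(a), some outside node $c$ has three neighbors in $W_0$. Either $c=z_3$, or $c$ is adjacent to $z_1,z_2,a$. In both cases $c$ is low. So at most three edges leave $W_0\cup\{c\}$, at most one from each node. By Lemma 10(a) they all end at one node, contradicting 3-connectivity. ∎

**Proposition 14.** *The set $F$ of light nodes that lie on no rim induces a forest.*

*Proof.* Let $W$ be a shortest cycle in $G[F]$. By Lemma 12 it contains twins. Choose twins $w,w'$ at the smallest distance along $W$. Since they are light, one of their two outside neighbors is low. Call it $b$.

If $w,w'$ were adjacent, the triangle $w,w',b$ would contain adjacent light clones. If they were opposite nodes of a 4-cycle, they would be light clones with two light neighbors. Lemma 13 excludes both possibilities. So the longer arc between them has length at least 3. The other arc, together with $b$, forms a cycle $W'$ shorter than $W$. Hence $b\notin F$.

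A node on a rim has at most one neighbor in $F$, so $b$ is on no rim. It is therefore not light, and its neighbors are $w$, $w'$ and two high nodes. It follows that $W'$ is an induced cycle. We check that it has no twins.

- The node $b$ has two high neighbors, and every other node of $W'$ has at most one.
- The neighbor of $w$ on the longer arc is adjacent to no other node of $W'$, so $w$ has no twin. The same holds for $w'$.
- The remaining nodes have the same outside neighbors as they had for $W$. No two of them are twins, by the choice of $w,w'$.

This contradicts Lemma 12. ∎

We are now ready for the general bound.

**Theorem 15.** *Every reliable graph on $n\ge9$ nodes has more than $(2+\frac1{25})n-2$ edges.*

*Proof.* Let $L$ be the set of low nodes, and let $\eta$ be the sum of $\deg v-4$ over the high nodes. There are at most $\eta$ high nodes, and
$$\eta=2e-4n+n_3=2s-6+n_3 .$$

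Since $F$ induces a forest, at least $\sum_{v\in F}(\deg v-2)$ edges leave it. Let $d_F(v)$ be the number of neighbors of $v$ in $F$. Then
$$2|L|-n_3=\sum_{v\in L}(\deg v-2)\le\sum_{v\in F}h(v)+\sum_{v\in L\setminus F}\bigl(\deg v-2+d_F(v)\bigr).$$

We charge the right-hand side to the edges between low and high nodes. A node of $F$ charges 1 to each such edge. A node with $h(v)\ge2$ contributes at most $6-h(v)\le2h(v)$, and charges at most 2 to each. Any other node of $L\setminus F$ is on a rim. It contributes at most 3, which it charges to an edge ending at a node of degree at least 6.

A node of degree 5 thus receives at most 10. A node of degree $d\ge6$ receives at most $3d\le10(d-4)$. Hence $2|L|-n_3\le10\eta$. With Lemma 11,
$$n\le\eta+|L|\le6\eta+\tfrac12n_3=12s-36+\tfrac{13}2n_3\le25s-36 .$$
Therefore $e=2n-3+s\ge(2+\frac1{25})n-\frac{39}{25}$. ∎

## 6 An Example

Theorem 15 excludes the squared cycle for every $n\ge50$. The failure already occurs with six points and small integer coordinates:

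| $v$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p_v$ | $(0,0)$ | $(-1,2)$ | $(2,1)$ | $(2,-1)$ | $(4,-1)$ | $(-1,-4)$ |
| $q_v$ | $(0,0)$ | $(1,-2)$ | $(2,1)$ | $(4,1)$ | $(4,-1)$ | $(1,4)$ |

No three of the points $p_v$ are collinear. The odd nodes are fixed, and the even nodes are moved by the isometry $(x,y)\mapsto(x+2,-y)$. So all edges between nodes of equal parity keep their lengths. The edges $12,23,34,45,56,61$ have squared lengths $5,10,4,4,34,17$ in both configurations. However, $|p_1-p_4|^2=5$ and $|q_1-q_4|^2=17$.

Take $p$ as the template, and let the scene consist of $p$ and a distant translate of $q$. The assignment onto the translate maximizes every potential of the model in [1], but it is not an isometry. This does not conflict with the noiseless experiments of [1] on random templates, since the squared cycle is globally rigid for generic points by the criterion of [4].

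## 7 Conclusions

A fixed graph that is globally rigid for every planar template in general position needs linearly more edges than one that handles only generic templates. At treewidth 3, the $3n-6$ edges of the 3-tree can be reduced to $\lceil5n/2\rceil-4$ and no further. For $n\ge6$ this minimum is attained with maximal clique size 3. Exact inference on our graph still uses Junction Tree cliques of size 4, and we make no claim about loopy belief propagation on it.

We have not determined the minimum for unrestricted graphs. For $n\ge9$, it lies above $2.04n-2$ and is at most $\lceil5n/2\rceil-4$. We conjecture that the upper bound is the true value.
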